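# Near-Lossless Gaussian Reformulation of Convex Chance Constraints for Nonlinear Systems with Bounded Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract—** Chance-constrained trajectory optimizers commonly replace the state of a nonlinear system by a Gaussian vector, without a guarantee that the true system meets the prescribed risk. In this work, we bound the cost of this replacement. We assume that the disturbances are Gaussian, that the propagated covariance dominates the linearized covariance along every disturbed trajectory, and that the Gaussian model is centered at the true mean. We prove that if the model leaves a closed convex set with probability $\delta$, then the true system leaves it with probability at most $\delta+(4+o(1))\delta^2$ as $\delta\to0$. The bound is uniform in the dimension, the horizon, and the set. A scalar saturation attains $\delta+(1+o(1))\delta^2$, so the order of the loss is optimal. The classical bound at this generality is $2\delta$. We derive an explicit safe reformulation of joint convex chance constraints, for risks up to $10^{-3}$, which uses neither risk allocation nor confidence ellipsoids.

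## I. INTRODUCTION

Planning under uncertainty requires constraints of the form

$$\Pr(x_k\notin\mathcal C)\le\epsilon, \tag{1}$$

where $x_k$ is the state of a nonlinear stochastic system and $\mathcal C$ is a safe region. Since the law of $x_k$ is rarely available, fast planners propagate a mean and a covariance and evaluate (1) for a Gaussian vector [1], [2].

The algorithm of Lew, Bonalli, and Pavone [1] is the starting point of this work. It linearizes signed distance functions to obtain a convex region inside the free space. It then enforces (1) for the Gaussian model, using either Boole's inequality, as in [3], or a confidence ellipsoid. Its authors leave two questions open: how to propagate uncertainty so that the true chance constraints hold, and how to reduce the conservatism of risk allocation. Both lead to a single question. *Can the joint Gaussian probability of a convex set be trusted for a nonlinear system?*

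Existing guarantees for nonlinear systems replace this probability with another quantity. For Lipschitz dynamics with sub-Gaussian noise, [4] confines the state to a ball around the nominal trajectory, with radius of order $\sqrt{n+\log(1/\epsilon)}$ in dimension $n$. This radius does not adapt to the shape of $\mathcal C$. Other methods add the error of a Gaussian mixture approximation [5], or robustify over a relative entropy ball [6].

On the other hand, sharp Gaussian comparisons are known in special cases. Gaussian isoperimetry [7] treats one half-space, so it reaches polytopes only through Boole's inequality. For linear maps, Anderson's theorem [8] treats symmetric convex sets, and Fogarty [9] treats convex sets of probability at least $1/2$. Gromov's waist theorem [10], [11] treats Lipschitz maps and Euclidean balls, but it does not identify the center of the ball.

For nonlinear maps and general convex sets, the best mean-centered comparison we know loses a factor of two in risk. It follows from a classical martingale argument [12], [13], recalled in Lemma 1. That factor is sharp for martingales, so the argument cannot remove it.

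Our contributions are the following:

1) For any map of a Gaussian vector with a global covariance bound on its Jacobian, and any closed convex set, we replace the factor $2$ by $1+O(\delta)$. Here $\delta$ is the risk of the mean-centered Gaussian model. No symmetry is assumed, and the constants are universal.

2) We show that the worst-case excess risk is of order exactly $\delta^2$, with asymptotic coefficient between $1$ and $4$.

3) Under the same bound, we obtain a safe reformulation of (1) for $\epsilon\le10^{-3}$ which is convex in the mean. The mean can be bounded analytically, or estimated from a number of rollouts that does not depend on the dimension.

The proof has two parts. The first is a localization argument. It draws on Eldan's stochastic localization [14], on its use for waist inequalities [15], on Gromov's topological method [10], and on Morse index counts from min-max theory [16]. The second is a maximum principle in the style of Borell [17].

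Section II defines the problem and Section III collects known tools. Section IV states the main theorem and the reformulation. Sections V and VI prove the upper bounds, with the localization argument deferred to the Appendix. Section VII discusses sharpness.

**Notations:** $\varphi$ and $\Phi$ are the density and the distribution function of $\mathcal N(0,1)$. Throughout, $G\sim\mathcal N(0,I_D)$ and $Z\sim\mathcal N(0,I_d)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nabla T$ for the Jacobian of $T$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Constants $C$ may change from line to line.

## II. PROBLEM DEFINITION

Fix a feedforward plan and a feedback law. The closed-loop system is

$$x_{k+1}=F_k(x_k,w_k),\qquad k=0,\dots,N-1, \tag{2}$$

where $x_0\in\mathbb R^n$ is given, each $F_k$ is $C^1$, and the $w_k\sim\mathcal N(0,\Sigma_w)$ are independent. The nominal trajectory is $\mu_{k+1}=F_k(\mu_k,0)$ with $\mu_0=x_0$, and the true mean is $m_k=\mathbb E x_k$. We use the covariance recursion of [1, Eq. (4b)], imposed as an inequality at every point.

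**Assumption 1.** *The matrices $\Sigma_k$ satisfy $\Sigma_0=0$ and, at all $(x,w)$,*

$$\Sigma_{k+1}\succeq\nabla_xF_k\,\Sigma_k\,\nabla_xF_k^\top+\nabla_wF_k\,\Sigma_w\,\nabla_wF_k^\top. \tag{3}$$

Such matrices exist whenever the $F_k$ are globally Lipschitz. The right side of (3) is matrix convex in the Jacobians. If these range over a polytope, (3) therefore reduces to linear matrix inequalities at its vertices.

**Definition II.1.** (Bounded Sensitivity) A locally Lipschitz map $T:\mathbb R^D\to\mathbb R^d$ is *$\Sigma$-bounded* if $\nabla T\,\nabla T^\top\preceq\Sigma$ almost everywhere.

Write $x_k=T_k(G)$, where $G$ collects the normalized disturbances. Since

$$\nabla T_{k+1}=\big[\nabla_xF_k\nabla T_k,\ \ \nabla_wF_k\,\Sigma_w^{1/2}\big],$$

Assumption 1 implies by induction that $T_k$ is $\Sigma_k$-bounded.

**Problem 1.** Given a $\Sigma$-bounded map $T$ with mean $m=\mathbb E T(G)$ and a closed convex set $\mathcal C\subset\mathbb R^d$, bound the *true risk* $R$ in terms of the *Gaussian risk* $\delta$ alone, where

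$$R=\Pr(T(G)\notin\mathcal C),\qquad \delta=\Pr(m+\Sigma^{1/2}Z\notin\mathcal C). \tag{4}$$

The map $T-m$ takes values in the range of $\Sigma$. Restricting to this range and changing coordinates, we may assume that $\Sigma=I$ and $m=0$. Then $T$ is $1$-Lipschitz with mean zero, and we call it *normalized*. Inside expectations, $T$ stands for $T(G)$.

## III. PRELIMINARIES

We first recall the classical comparison; see [12], [13] for this type of argument.

**Lemma 1.** *If $T$ is normalized, then $\mathbb E f(T)\le\mathbb E f(Z)$ for every convex $f:\mathbb R^d\to\mathbb R$, and $R\le2\delta$.*

*Proof.* Let $G=B_1$ for a Brownian motion $B$. The Clark–Ocone formula gives $T(G)=\int_0^1H_t\,dB_t$, with $H_t=\mathbb E[\nabla T(B_1)\mid B_t]$ and $H_tH_t^\top\preceq I$. For an independent Brownian motion $B'$, set

$$Z^\pm=T(G)\pm\int_0^1(I-H_tH_t^\top)^{1/2}\,dB'_t.$$

By Lévy's characterization, both $Z^+$ and $Z^-$ are standard Gaussian. Their midpoint is $T(G)$. Convexity gives the first claim. If $T(G)\notin\mathcal C$, then one of $Z^\pm$ is outside $\mathcal C$, which gives the second. $\square$

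Let $Y=\langle\theta,T\rangle$ or $Y=\langle\theta,Z\rangle$, with $|\theta|=1$. Lemma 1 gives $\mathbb E e^{tY}\le e^{t^2/2}$ and $\mathbb E e^{Y^2/4}\le\sqrt2$. By Jensen's inequality, every event $A$ of probability $p>0$ then satisfies

$$\mathbb E[Y^2\mid A]\le4\log(\sqrt2/p). \tag{5}$$

Next, let $\mathcal C\ne\mathbb R^d$ be closed and convex with nonempty interior, and define

$$\delta(y)=\Pr(y+Z\notin\mathcal C),\qquad q(y)=\Phi^{-1}(1-\delta(y)).$$

Ehrhard's inequality [18] implies that $q$ is concave. Also, $\nabla\delta(y)=\mathbb E[Z\,1_{\{y+Z\notin\mathcal C\}}]$, and among sets of given probability this moment is largest for a half-space. Differentiating $\delta=\Phi(-q)$, we obtain

$$|\nabla\delta|\le\varphi(q),\qquad|\nabla q|\le1,\qquad\nabla^2\delta\succeq\frac{q}{\varphi(q)}\nabla\delta\,\nabla\delta^\top. \tag{6}$$

Finally, we bound the correlation between a rare event and a Lipschitz function.

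**Lemma 2.** *Let $\Pr(G\in A)=p=\Phi(-c)\in(0,1)$, and let $Y:\mathbb R^D\to\mathbb R$ be Lipschitz. Then*

$$\operatorname{Cov}(1_A(G),Y(G))^2\le J(p)\,\mathbb E|\nabla Y(G)|^2,$$

*where $J$ is continuous, does not depend on $D$, and satisfies $J(p)=(2+o(1))\,p/c^2$ as $p\to0$.*

*Proof.* Let $P_t$ be the Ornstein–Uhlenbeck semigroup. Expanding in Hermite polynomials and applying the Cauchy–Schwarz inequality gives the bound with constant $\int_0^\infty\operatorname{Cov}(1_A,P_t1_A)\,dt$. This constant is optimal for the given $A$.

Borell's theorem [19] states that half-spaces maximize $\mathbb E[1_AP_t1_A]$ among sets of probability $p$. It therefore suffices to consider $A=(c,\infty)\subset\mathbb R$. In that case $\operatorname{Cov}(1_A,Y)=\int kY'\,dx$, where $k(x)=p\,\Phi(x)$ for $x\le c$ and $k(x)=(1-p)\Phi(-x)$ for $x>c$. Thus we may take

$$J(p)=p^2\int_{-\infty}^c\frac{\Phi(x)^2}{\varphi(x)}dx+(1-p)^2\int_c^\infty\frac{\Phi(-x)^2}{\varphi(x)}dx.$$

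Since $p\sim\varphi(c)/c$, both terms are asymptotic to $p/c^2$. $\square$

## IV. MAIN RESULT AND DETERMINISTIC REFORMULATION

### A. Comparison Theorem

**Theorem 1** (Risk guarantees). *Let $T$ be $\Sigma$-bounded, let $\mathcal C$ be closed and convex, and define $R$ and $\delta$ by (4).*

1) *For every $\kappa>4$, there is a constant $B_\kappa$, depending only on $\kappa$, such that*
$$R\le\delta+\kappa\delta^2+B_\kappa\delta^{5/2}. \tag{7}$$

2) *Let $\delta\in(0,1)$ and $q=\Phi^{-1}(1-\delta)$. If $r,s>0$ satisfy*
$$e^{rs-r^2}\,\Phi(q-s)>1, \tag{8}$$
*then $R\le\Phi(2r-q)$. In particular, if $q\ge3$, then*
$$R\le\Phi\big(8\varphi(q)-q\big). \tag{9}$$

3) *There are scalar examples with $R=\delta+(1+o(1))\delta^2$ as $\delta\to0$.*

The affine map $T(g)=m+\Sigma^{1/2}g$ has $R=\delta$. Hence, for each closed convex set, the Gaussian risk equals the worst-case risk over all $\Sigma$-bounded maps with mean $m$, up to a factor $1+O(\delta)$.

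### B. Obstacle Avoidance and Polytopic Constraints

Let $d_i$ be the signed distance to the $i$-th convex obstacle. For a linearization point $\bar x$ and a margin $d_{\min}>0$, the inequalities

$$d_i(\bar x)+\langle\nabla d_i(\bar x),x-\bar x\rangle\ge d_{\min}\quad\text{for all } i$$

define a convex subset of the free space [1, Proposition 1]. Let $\mathcal C_k$ be its intersection with the other convex state constraints. More generally, $\mathcal C_k\neq\mathbb R^n$ can be any closed convex set with nonempty interior. For $\Sigma_k\succ0$, define the concave function

$$Q_k(y)=\Phi^{-1}\big(\Pr(y+\Sigma_k^{1/2}Z\in\mathcal C_k)\big).$$

**Corollary 1.** *Suppose that Assumption 1 holds and $\Sigma_k\succ0$. Let $0<\epsilon\le10^{-3}$ and $q_\epsilon=\Phi^{-1}(1-\epsilon)$. Then*

$$Q_k(m_k)\ge q_\epsilon+8\varphi(q_\epsilon)\ \Longrightarrow\ \Pr(x_k\notin\mathcal C_k)\le\epsilon. \tag{10}$$

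*Moreover, $Q_k(m_k)$ can be bounded from below in two ways.*

1) *Suppose that each $\nabla F_j$ is $\Lambda$-Lipschitz. Set $b_0=0$ and*
$$b_{j+1}=\|\nabla_xF_j(\mu_j,0)\|\,b_j+\tfrac\Lambda2\big(b_j^2+\operatorname{tr}\Sigma_j+\operatorname{tr}\Sigma_w\big).$$
*Then $Q_k(m_k)\ge Q_k(\mu_k)-\|\Sigma_k^{-1/2}\|\,b_k$.*

2) *Let $\hat m_k$ be the average of $N_s$ independent rollouts, drawn after the plan and $\mathcal C_k$ are fixed. For $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$Q_k(m_k)\ge Q_k(\hat m_k)-\sqrt{2\log(1/\eta)/N_s}.$$

*Proof.* Let $q=Q_k(m_k)$ satisfy the premise of (10). Then $q\ge q_\epsilon\ge3$ and $q-8\varphi(q)\ge q_\epsilon$, so (9) applies.

By (6), $|\Sigma_k^{1/2}\nabla Q_k|\le1$. Lemma 1 gives $\operatorname{Cov}(x_j)\preceq\Sigma_j$. Expanding $F_j$ around $(\mu_j,0)$ and taking expectations yields $|m_j-\mu_j|\le b_j$ by induction. This proves 1).

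Concavity gives $Q_k(\hat m_k)\le Q_k(m_k)+Y$, with $Y=\langle\nabla Q_k(m_k),\hat m_k-m_k\rangle$. Lemma 1 and independence give $\mathbb E e^{tY}\le e^{t^2/(2N_s)}$. Chernoff's bound proves 2). $\square$

For a linear system with equality in (3), the condition $Q_k(m_k)\ge q_\epsilon$ is necessary. Thus (10) exceeds the necessary quantile by $8\varphi(q_\epsilon)$, regardless of the number of obstacles.

**Remark 1.** The history $(x_1,\dots,x_k)$ obeys a recursion of the form (2) with growing dimension. If (3) is imposed for that recursion, the same results cover constraints that are joint over the whole trajectory.

**Remark 2.** Suppose that $T$ is $C^1$ and that $\nabla T\nabla T^\top\preceq\Sigma$ holds only on a nonempty closed convex set $\Omega$ of disturbances. The composition of $T$ with the projection onto $\Omega$ is $\Sigma$-bounded. Theorem 1 then holds with the mean of this composition and an additional risk $\Pr(G\notin\Omega)$.

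## V. COMPARISON AFTER AN EXPONENTIAL TILT

The first step is a comparison with no loss, at the price of an unknown translation and an unknown exponential weight. We then use the mean to exclude the translation and to show that the weight is nearly constant.

**Proposition 1.** *Let $T:\mathbb R^D\to\mathbb R^d$ be $1$-Lipschitz, let $\mathcal C$ be compact and convex with nonempty interior, and let $r>0$. For $\xi\in\mathbb R^d$, let $\lambda(\xi)$ be the projection of $\xi$ onto the ball $\{|\lambda|\le r\}$, and set $y(\xi)=\xi-\lambda(\xi)$. Then, for some $\xi$,*

$$\mathbb E\big[1_{\mathcal C}(T-y)\,e^{\langle\lambda,T-y\rangle}\big]\ge\sup_{c\in\mathbb R^d}\mathbb E\big[1_{\mathcal C}(c+Z)\,e^{\langle\lambda,c+Z\rangle}\big]. \tag{11}$$

*Proof.* See the Appendix. $\square$

For the upper bounds in Theorem 1, we may assume that $\delta<1$, so that $\mathcal C$ has nonempty interior. We may also assume that $\mathcal C$ is compact. Indeed, intersecting it with growing balls can only increase $R$, the Gaussian risks converge to $\delta$, and (8) is an open condition.

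In the rest of this section, $T$ is normalized, $\delta=\delta(0)$, and $q=q(0)$.

**Lemma 3.** *If (8) holds, then there is $\lambda$ with $|\lambda|<r$ such that*

$$\mathbb E\big[1_{\mathcal C}(T)e^{\langle\lambda,T\rangle}\big]\ge e^{|\lambda|^2/2+\langle\lambda,c\rangle}\big(1-\delta(\lambda+c)\big)\quad\text{for all }c. \tag{12}$$

*If $q\ge3$, then (8) holds with $r=4\varphi(q)$ and $s=1/q$.*

*Proof.* Take $\lambda$ and $y$ from Proposition 1. Completing the square shows that the expectation on the right of (11) equals the right side of (12).

Suppose that $|\lambda|=r$. Since $\langle\lambda,y\rangle\ge0$, Lemma 1 bounds the left side of (11) by $e^{r^2/2}$. For $c=(s-r)\lambda/r$, (6) bounds the right side from below by

$$e^{r^2/2+rs-r^2}\,\Phi(q-s)>e^{r^2/2}.$$

This is a contradiction. Hence $|\lambda|<r$, which forces $y=0$.

Now let $q\ge3$, $r=4\varphi(q)$, and $s=1/q$. Then

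$$\Phi(s-q)\le\frac{\varphi(q-s)}{q-s}\le\frac{9e}{8}\,\frac{\varphi(q)}q<0.005,$$

so $-\log\Phi(q-s)\le3.1\,\varphi(q)/q$. On the other hand,

$$rs-r^2=4\big(1-4q\varphi(q)\big)\frac{\varphi(q)}q\ge3.7\,\frac{\varphi(q)}q.\qquad\square$$

*Proof of Theorem 1, part 2).* By (12), $R<1$, and we may assume $R>0$. Write $1-R=\Phi(b)$ and $l=|\lambda|$. Applying Lemma 1 to a positive part gives

$$\mathbb E\big[1_{\mathcal C}(T)e^{\langle\lambda,T\rangle}\big]\le e^{-lb}\Phi(b)+\mathbb E\big(e^{\langle\lambda,Z\rangle}-e^{-lb}\big)_+=e^{l^2/2}\Phi(b+l).$$

By (12) with $c=0$ and by (6), the left side is at least $e^{l^2/2}\Phi(q-l)$. Hence $b\ge q-2r$. $\square$

The excess risk in (9) is of order $\delta^2\log(1/\delta)$. To remove the logarithm, we choose $c$ so that the unknown $\lambda$ cancels.

**Lemma 4.** *There are universal constants $\delta_1>0$ and $C$ with the following property. Let $\delta\le\delta_1$, and let $A\subset\{g:T(g)\notin\mathcal C\}$ be measurable. Set*

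$$p=\Pr(G\in A),\qquad a=\mathbb E[1_A(G)\,T],\qquad\ell=\nabla\delta(0).$$

*Then*

$$p\le\delta+\langle\ell,\ell-a\rangle+C\delta^3\log^2(1/\delta). \tag{13}$$

*Proof.* Put $L=\log(1/\delta)$ and take $\lambda$ from Lemma 3 with $r=4\varphi(q)$. Lemma 1 gives $p\le2\delta$. By (5) and (6), the vectors $\lambda$, $\ell$, and $a$ have norm $O(\delta\sqrt L)$.

For $|y|=O(\delta\sqrt L)$ and small $\delta$, (6) gives $\delta(y)\le2\delta$. Since

$$\nabla^2\delta(y)=\mathbb E\big[1_{\{y+Z\notin\mathcal C\}}(ZZ^\top-I)\big],$$

inequality (5) gives $\|\nabla^2\delta(y)\|=O(\delta L)$ for such $y$. All these constants are universal.

Divide (12) by $e^{|\lambda|^2/2}$. Using $1_{\mathcal C}(T)\le1-1_A(G)$ and $e^t\ge1+t$, the left side is at most

$$1-e^{-|\lambda|^2/2}\big(p+\langle\lambda,a\rangle\big)=1-p-\langle\lambda,a\rangle+O(\delta^3L^2).$$

For $c=\ell-a$, the right side is at least

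$$\big(1+\langle\lambda,c\rangle\big)\big(1-\delta(\lambda+c)\big)=1+\langle\lambda,c\rangle-\delta-\langle\ell,\lambda+c\rangle+O(\delta^3L^2).$$

The terms that are linear in $\lambda$ cancel, and (13) follows. $\square$

## VI. SECOND-ORDER GUARANTEES

We now prove (7). If it failed, it would fail most severely for some center and variance of the disturbance. At that point, optimality conditions force $T$ to be almost linear in the direction $\ell$. The correction in (13) is then too small to account for the failure.

*Proof of Theorem 1, part 1).* Fix $\kappa>4$. Let $\delta_*<\min\{\delta_1,1/2\}$ be a small positive constant, to be chosen in terms of $\kappa$ only. Define

$$\psi(\delta)=\delta+\kappa\delta^2+B\delta^{5/2},\qquad B=\delta_*^{-3/2}.$$

Then $\psi(\delta)\ge2\delta$ for $\delta\ge\delta_*$. Also, $\psi'\ge1$ and $\psi(\delta)\le\delta\psi'(\delta)$.

### A. Reformulation Along the Heat Flow

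Fix $\eta>0$ and let $A=\{g:\operatorname{dist}(T(g),\mathcal C)\ge\eta\}$. For $\tau\in(0,1]$, define the smooth functions

$$p(\tau,x)=\Pr(x+\sqrt\tau G\in A),\qquad m(\tau,x)=\mathbb E\,T(x+\sqrt\tau G),$$

$$u(\tau,y)=\Pr(y+\sqrt\tau Z\notin\mathcal C),\qquad \mathcal V(\tau,x)=p(\tau,x)-\psi\big(u(\tau,m(\tau,x))\big).$$

It suffices to show that $\mathcal V\le0$. Evaluating at $(1,0)$ and letting $\eta\to0$ then gives (7).

Each of $p$, $m$, and $u$ solves the heat equation $\partial_\tau=\frac12\Delta$. With $H=\nabla_xm$, we have $HH^\top\preceq I$ and

$$(2\partial_\tau-\Delta)\mathcal V=\psi''\,|H^\top\nabla u|^2-\psi'\,\langle\nabla^2u,I-HH^\top\rangle. \tag{14}$$

Suppose that $\mathcal V\ge2\omega>0$ at some point. We claim that $\tau$ is bounded away from zero on $\{\mathcal V\ge\omega\}$. On this set $p\ge\omega$, so $x$ lies within distance $C\sqrt\tau$ of $A$, with $C$ depending on $\omega$ and $D$. Also, $|m-T(x)|\le\sqrt{D\tau}$. For small $\tau$, it follows that $m\notin\mathcal C$. Then $u\ge1/2$ and $\psi(u)\ge1$, which contradicts $\mathcal V>0$.

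Consequently, for small $\varepsilon>0$, the function $\mathcal V-\varepsilon|x|^2$ attains its maximum on $(0,1]\times\mathbb R^D$. At a maximizer, $\mathcal V\ge\omega$ and $\varepsilon|x|^2\le1$. Moreover,

$$|\nabla\mathcal V|\le2\sqrt\varepsilon,\qquad(2\partial_\tau-\Delta)\mathcal V\ge-2\varepsilon D. \tag{15}$$

### B. Necessary Conditions at the Maximizer

Rescale around the maximizer, replacing $T$, $\mathcal C$, and $A$ by

$$g\mapsto\frac{T(x+\sqrt\tau g)-m}{\sqrt\tau},\qquad\frac{\mathcal C-m}{\sqrt\tau},\qquad\frac{A-x}{\sqrt\tau}.$$

The new map is normalized, and we use the notation $\delta,q,p,a,\ell$ of Lemma 4 for the new data. In terms of the old data,

$$\delta=u,\quad\ell=\sqrt\tau\,\nabla u,\quad\nabla^2\delta(0)=\tau\nabla^2u,\quad\mathbb E\nabla T=H,\quad\mathbb E[1_A(G)G]=\sqrt\tau\,\nabla p.$$

Since $\psi(\delta)+\omega\le p\le2\delta$, we have $\omega/2\le\delta\le\delta_*$. Equations (14) and (15) give

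$$\big|\mathbb E[1_A(G)G]-\psi'H^\top\ell\big|\le2\sqrt\varepsilon, \tag{16}$$

$$\psi'\,\langle\nabla^2\delta(0),I-HH^\top\rangle\le\psi''|\ell|^2+2\varepsilon D. \tag{17}$$

Let $\sigma=|\ell|^2-|H^\top\ell|^2\ge0$. By (6) and (17),

$$\sigma\le\sigma_0+O(\varepsilon D),\qquad\sigma_0:=\frac{\varphi(q)^3}{q}\,\frac{\psi''(\delta)}{\psi'(\delta)}. \tag{18}$$

Consider the nonlinear part of $T$ in the direction $\ell$, namely $Y(g)=\langle\ell,T(g)-Hg\rangle$. It has mean zero, and

$$\mathbb E|\nabla Y|^2=\mathbb E|\nabla T^\top\ell|^2-|H^\top\ell|^2\le\sigma.$$

Using (16), Lemma 2, $\psi'\ge1$, and $|\ell|\le1$, we obtain

$$\begin{aligned}\langle\ell,\ell-a\rangle&=|\ell|^2-\big\langle H^\top\ell,\mathbb E[1_A(G)G]\big\rangle-\mathbb E[1_A(G)Y(G)]\\&\le\sigma+\sqrt{\sigma J(p)}+2\sqrt\varepsilon.\end{aligned}$$

Insert this bound and (18) into (13). Let $\varepsilon\to0$ along a sequence for which $(\delta,p)$ converges. The limit satisfies $0<\delta\le\delta_*$, $\psi(\delta)<p\le2\delta$, and

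$$p-\delta\le\sigma_0+\sqrt{\sigma_0J(p)}+C\delta^3\log^2(1/\delta). \tag{19}$$

### C. Conclusion of the Proof

Below, $o(1)$ denotes a function of $\delta$ alone that vanishes as $\delta\to0$. In particular, it does not depend on $B$. We have $\varphi(q)\sim q\delta$, and $J(p)\le(2+o(1))p/q^2$ for $p\in[\delta,2\delta]$.

Set $k=B\sqrt\delta$. Then

$$\psi(\delta)-\delta=(\kappa+k)\delta^2,\qquad2\psi''=4\kappa+\tfrac{15}2k\le\frac{4(\kappa+k)^2}{\kappa}.$$

Since $\psi''\le4(\kappa+k)$, the first and last terms on the right of (19) sum to at most $E_1:=o(1)(\kappa+k)\delta^2$. Therefore,

$$\frac{p-\delta-E_1}{\sqrt p}\le(1+o(1))\sqrt{2\delta^3\psi''/\psi'}.$$

The left side is increasing in $p$, so the inequality remains true with $\psi(\delta)$ in place of $p$. Using $\psi(\delta)\le\delta\psi'(\delta)$, we find

$$(\kappa+k)\delta^2\le E_1+(1+o(1))\,\delta^2\sqrt{2\psi''}\le\Big(\frac2{\sqrt\kappa}+o(1)\Big)(\kappa+k)\delta^2.$$

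As $\kappa>4$, this is impossible if $\delta_*$ is small enough in terms of $\kappa$. Hence $\mathcal V\le0$, and (7) holds with $B_\kappa=B$. $\square$

## VII. RESULTS: SHARPNESS AND EXPLICIT VALUES

*Proof of Theorem 1, part 3).* Let $\Sigma=1$, $\mathcal C=(-\infty,c]$, and $T(g)=\min\{g,c+c^{-2}\}$, with $c\to\infty$. Then $R=\Phi(-c)$. The mean is $-b$, where

$$b=\mathbb E(G-c-c^{-2})_+\sim\varphi(c)/c^2.$$

Thus $\delta=\Phi(-c-b)$, and $R-\delta\sim b\,\varphi(c)\sim\delta^2$. $\square$

Table I evaluates part 2) of Theorem 1. For large risks, such as the $10\%$ used in [1], the bound $2\delta$ of Lemma 1 should be used instead.

| Gaussian risk $\delta$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|
| Bound on $R/\delta$, Lemma 1 | 2 | 2 | 2 | 2 |
| Bound on $R/\delta$, Theorem 1 | 1.6 | 1.1 | 1.02 | 1.001 |

TABLE I: *The first column uses (8) with $(r,s)=(0.09,0.45)$. The others use (9).*

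Our model differs from that of [1] in two respects, and neither change can simply be dropped.

First, a covariance computed only along the nominal trajectory is insufficient. For $T(g)=g^3$, the mean and the nominal linearized variance are both zero. The predicted risk of leaving $[-1,1]$ is zero, while the true risk exceeds $0.31$.

Second, the nominal state cannot replace the mean without a correction. The map $T(g)=(|g_1|,\dots,|g_d|)$ is $I$-bounded with $T(0)=0$. Take $\mathcal C=\{z:\sum_iz_i\le q\sqrt d\}$. A standard Gaussian centered at $T(0)$ has risk $\Phi(-q)$, while the true risk tends to one as $d\to\infty$.

## VIII. CONCLUSION

For Gaussian disturbances and a global bound on the linearized covariance, we showed that the mean-centered Gaussian model underestimates the risk of any closed convex constraint by at most $O(\delta^2)$. This order is optimal. Under these assumptions, joint Gaussian probabilities can be used for nonlinear systems after a small explicit increase of the quantile.

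The exact second-order coefficient, which lies between $1$ and $4$, remains open. Computing tight solutions of (3) within sequential convex programming is another direction for future work.

## APPENDIX: PROOF OF PROPOSITION 1

We follow the ratio of the two sides of (11) while concentrating both the disturbance and the test function. This is done continuously in $\xi$, so that the ratio almost never increases. A degree argument then finds a parameter at which the final comparison is linear and explicit.

Until Section E, we assume that $T$ is smooth and $1$-Lipschitz with bounded second derivatives. We also replace $1_{\mathcal C}$ by $e^{-V}$, where $V$ is smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$. Constants may depend on $D,d,\alpha,\beta$, and the bound on $\nabla^2T$. They all disappear in the limit.

### A. States and Their Ratios

A *state* is a triple $(t,x,W)$ with $t\ge1$, $x\in\mathbb R^D$, and

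$$W(z)=V(z-y)+\tfrac12z^\top Pz-\langle b,z\rangle+\text{const},\qquad\alpha(t-1)I\preceq P\preceq\beta(t-1)I.$$

Thus $\alpha tI\preceq\nabla^2W\preceq\beta tI$. Its *ratio* and *residual* are

$$\rho=\frac{\mathbb E\,e^{-W(T(x+G/\sqrt t))}}{\max_c\mathbb E\,e^{-W(c+Z/\sqrt t)}},\qquad\Theta=\nabla W(T(x)).$$

We use the Brascamp–Lieb [20] and Cramér–Rao inequalities in the following form. A density proportional to $e^{-U}$, with $0\prec a_1I\preceq\nabla^2U\preceq a_2I$, has covariance between $I/a_2$ and $I/a_1$.

Let $\nu_c$ be the probability measure proportional to $e^{-W(z)-t|z-c|^2/2}dz$. The function $c\mapsto\log\mathbb E e^{-W(c+Z/\sqrt t)}$ has Hessian

$$t^2\operatorname{Cov}(\nu_c)-tI\preceq-\frac{\alpha t}{1+\alpha}I.$$

It therefore has a unique maximizer, which we denote by $c$. The measure $\nu=\nu_c$ has mean $c$, and

$$t\operatorname{Cov}(\nu)=(I+\Gamma)^{-1}\quad\text{with}\quad\alpha I\preceq\Gamma\preceq\beta I.$$

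By the implicit function theorem, $c$ and $\Gamma$ depend smoothly on $(t,y,P,b)$.

**Lemma 5.** *If $\Theta=0$, then $\rho\ge\rho_*:=(1+\beta)^{-D/2}$ and $\rho\ge1-C/\sqrt t$.*

*Proof.* The point $z_0=T(x)$ minimizes $W$, and we may assume that $W(z_0)=0$. With $\tilde P=P/t$,

$$\tfrac12z^\top\tilde Pz\le W(z_0+z/\sqrt t)\le\tfrac12z^\top(\tilde P+\beta I/t)z\le\tfrac\beta2|z|^2.$$

Hence the denominator of $\rho$ is at most $\det(I+\tilde P)^{-1/2}\le1$.

The map $\tilde T(g)=\sqrt t\,(T(x+g/\sqrt t)-z_0)$ satisfies $|\tilde T(g)|\le|g|$, so the numerator is at least $\rho_*$. With $H=\nabla T(x)$, it also satisfies $|\tilde T(g)-Hg|\le C|g|^2/\sqrt t$. The numerator is therefore at least

$$\det(I+H^\top\tilde PH)^{-1/2}-C/\sqrt t.$$

Since $HH^\top\preceq I$, we have $\det(I+H^\top\tilde PH)\le\det(I+\tilde P)\le(1+\beta)^d$, which gives the second bound. $\square$

### B. One Localization Step

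Given a state, put $\zeta(z)=\sqrt t\,\Gamma^{1/2}(z-c)$. For $h\ge0$ and $v=(v_1,v_2)\in\mathbb R^D\times\mathbb R^d$, define

$$t'=(1+h)t,\qquad x'=x+\frac{v_1}{\sqrt t},\qquad W'=W-\tfrac12|\zeta|^2+\tfrac{1+h}2|\zeta-v_2|^2. \tag{20}$$

This is again a state, because $P'=P+ht\,\Gamma$. Consider the random vector

$$X=\big(G,\ \zeta(T(x+G/\sqrt t))\big)\in\mathbb R^{D+d}.$$

Let $\bar X$ and $S$ be its mean and its uncentered second moment matrix, after the law of $G$ is reweighted in proportion to $e^{-W(T(x+G/\sqrt t))}$.

**Lemma 6.** *For all states, $\rho\,(1+|\bar X|+\|S\|)\le C$. There is $h_0>0$, independent of the state, such that for $h\le h_0$ and $|v|^2\le2Dh$,*

$$\rho'\le\rho\,(1+\mathcal E)+Ch^{3/2},\qquad\mathcal E:=\tfrac h2(D-\operatorname{tr}S)+\langle\bar X,v\rangle-\tfrac12v^\top(I-S)v.$$

*Proof.* After translating and dilating both spaces, we may assume that $t=1$, $x=0$, $c=0$, and $\alpha I\preceq\nabla^2W\preceq\beta I$. Let $M=\mathbb Ee^{-W(Z)}$ be the denominator of $\rho$.

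Since $\nu$ has mean zero, integration by parts gives $\int\nabla W\,d\nu=0$. Hence $|\nabla W(0)|\le\beta\int|z|\,d\nu\le\beta\sqrt d$. Jensen's inequality gives $M\ge e^{-W(0)-\beta d/2}$. Thus

$$e^{-W(z)}/M\le C\exp\big(\beta\sqrt d\,|z|-\alpha|z|^2/2\big).$$

It follows that

$$M^{-1}\mathbb E\big[e^{-W(T)}e^{3|X|}\big]\le C, \tag{21}$$

which proves the first claim. It also follows that each exponential moment of $\nu$ is bounded uniformly over states.

For $z,v\in\mathbb R^j$, define

$$k_j(z,v)=(1+h)^{j/2}\exp\big(\tfrac12|z|^2-\tfrac{1+h}2|z-v|^2\big).$$

If $|v|=O(\sqrt h)$ and $h$ is small, the exponent is at most $2|z|$. Taylor's formula then gives

$$k_j(z,v)=1+\tfrac h2(j-|z|^2)+\langle z,v\rangle+\tfrac12\big(\langle z,v\rangle^2-|v|^2\big)+O\big(h^{3/2}e^{3|z|}\big). \tag{22}$$

The numerator of $\rho'$ equals $\mathbb E[e^{-W(T)}k_{D+d}(X,v)]\,(1+h)^{-d/2}$. By (21) and (22), this is

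$$M\big(\rho\,(1+\mathcal E)+O(h^{3/2})\big).$$

To bound the denominator of $\rho'$ from below, evaluate it at the center $c'=\Gamma^{-1/2}v_2$. With $U=(I+\Gamma)^{1/2}$, the value there is

$$M\int k_d(Uz,Uc')\,d\nu(z).$$

Under $\nu$, the vector $Uz$ has mean zero and identity covariance. All terms of order $\sqrt h$ and $h$ in (22) therefore integrate to zero. So the denominator is at least $M(1-Ch^{3/2})$, and the lemma follows. $\square$

### C. Choosing the Step Continuously

The next lemma is a dimension count. A trace deficit in $S$ provides at least $d+1$ directions of decrease, whereas the parameter $\xi$ has only $d$ dimensions.

**Lemma 7.** *Let $\mathcal B\subset\mathbb R^d$ be a closed ball. Let $\bar X(\xi)\in\mathbb R^{D+d}$ and $S(\xi)\succeq0$ be Lipschitz on $\mathcal B$. For each $h\in(0,1]$, there is a Lipschitz map $v$ on $\mathcal B$ such that*

$$|v|^2\le2Dh,\qquad\mathcal E\le(1+\sqrt{2D})\,h^{3/2}.$$

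*Proof.* Let $\gamma=D-\operatorname{tr}S$ and $\mathcal B_0=\{\xi\in\mathcal B:\gamma\ge\sqrt h\}$. The $D$-th largest eigenvalue of $S$ is at most $\operatorname{tr}S/D=1-\gamma/D$. Hence at least $d+1$ eigenvalues obey this bound. On $\mathcal B_0$, consider the matrix positive part

$$\Pi=\Big(\big(1-\tfrac{\gamma}{2D}\big)I-S\Big)_+.$$

It is Lipschitz in $\xi$, and it has at least $d+1$ eigenvalues no smaller than $\sqrt h/(2D)$.

We claim that almost every $w\in\mathbb R^{D+d}$ with $|w|\le h$ satisfies $\Pi(\bar X+w)\ne0$ throughout $\mathcal B_0$. Take an $\varepsilon$-net $\{\xi_i\}\subset\mathcal B_0$ with $O(\varepsilon^{-d})$ points. An exceptional $w$ satisfies $|\Pi(\xi_i)(\bar X(\xi_i)+w)|=O(\varepsilon)$ for some $i$. For each $i$, such $w$ form a set of volume $O(\varepsilon^{d+1})$. The exceptional set therefore has volume $O(\varepsilon)$ for every $\varepsilon$, which proves the claim.

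Fix such a $w$, and define

$$\theta=-\frac{\Pi(\bar X+w)}{|\Pi(\bar X+w)|}\ \text{ on }\mathcal B_0,\qquad\chi=\min\big\{1,(\gamma/\sqrt h-1)_+\big\}.$$

Since $\Pi\succeq0$, we have $\langle\bar X,\theta\rangle\le|w|\le h$. Since $\theta$ lies in the range of $\Pi$, we have $\theta^\top(I-S)\theta\ge\gamma/(2D)$.

Set $v=\sqrt{2Dh}\,\chi\theta$ on $\mathcal B_0$ and $v=0$ elsewhere. This map is Lipschitz, because $\theta$ is Lipschitz on the compact set $\mathcal B_0$ and $\chi$ vanishes outside it. Moreover,

$$\mathcal E\le\tfrac h2\gamma(1-\chi^2)+\sqrt{2D}\,h^{3/2}.$$

Finally, $\gamma\le2\sqrt h$ wherever $\chi<1$. $\square$

### D. The Degree Argument

Start from the family of states

$$t=1,\qquad x=0,\qquad W_\xi(z)=V(z-y(\xi))-\langle\lambda(\xi),z-y(\xi)\rangle,$$

with ratios $\rho_0(\xi)$ and residuals $\Theta_0(\xi)$. We must show that $\rho_0(\xi)\ge1$ for some $\xi$.

Both $\lambda(\xi)$ and $y(\xi)-\xi$ are bounded. As $|\xi|\to\infty$, the numerator of $\rho_0$ tends to zero by dominated convergence, while its denominator stays bounded below. Strong convexity gives $\langle\Theta_0(\xi),\xi\rangle\le-\alpha|\xi|^2+O(|\xi|)$. We can thus fix a ball $\mathcal B$ centered at the origin such that

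$$\rho_0<\rho_*/2\quad\text{and}\quad\langle\Theta_0,\xi\rangle<0\qquad\text{on }\partial\mathcal B.$$

In particular, $\Theta_0$ has Brouwer degree $(-1)^d$ on $\mathcal B$.

Fix $t_*>1$ and a large integer $K$, and set $h=t_*^{1/K}-1$. Apply (20) $K$ times, choosing $v(\xi)$ by Lemma 7 at each step. This is possible by induction: $c$, $\Gamma$, $\bar X$, and $S$ are $C^1$ functions of $(x,y,P,b)$, and these parameters remain Lipschitz in $\xi$. Their Lipschitz constants do not enter the estimates. By Lemmas 6 and 7, the ratio after $j$ steps satisfies

$$\rho_j(\xi)\le\rho_0(\xi)+CKh^{3/2},\qquad j\le K. \tag{23}$$

Note that $Kh^{3/2}\to0$ as $K\to\infty$.

Join consecutive families by using $(sh,sv)$ in (20), for $s\in[0,1]$. By Lemma 6, the ratio along this path is at most $\rho_j+C\sqrt h$. For large $K$, it therefore stays below $\rho_*$ on $\partial\mathcal B$ during the whole homotopy. By Lemma 5, the residual never vanishes there.

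Homotopy invariance of the degree yields $\xi\in\mathcal B$ whose final state has residual zero. Lemma 5 and (23) give

$$\max_{\mathcal B}\rho_0\ge1-C/\sqrt{t_*}-CKh^{3/2}.$$

Let $K\to\infty$ and then $t_*\to\infty$. We conclude that, for some $\xi$,

$$\mathbb E\,e^{-V(T-y)+\langle\lambda,T-y\rangle}\ge\max_c\mathbb E\,e^{-V(c+Z)+\langle\lambda,c+Z\rangle}. \tag{24}$$

### E. Removing the Smoothness Assumptions

Let $T$ and $\mathcal C$ be as in Proposition 1. Use a smooth, even probability kernel supported in the ball of radius $1/j$. Let $T_j$ be the mollification of $T$. Let $V_j$ be the mollification of $\frac j2\operatorname{dist}(z,\mathcal C)^2$, plus $|z|^2/(2j)$.

These functions satisfy the assumptions above. Moreover, $|T_j-T|\le1/j$, and

$$V_j\ge\tfrac j2\operatorname{dist}(\cdot,\mathcal C)^2,\qquad V_j\to0\ \text{ uniformly on }\mathcal C.$$

Let $\xi_j$ satisfy (24) for $(T_j,V_j)$. The right sides are bounded below by a positive constant, since $\mathcal C$ has nonempty interior. The functions $e^{-V_j(z)+\langle\lambda(\xi_j),z\rangle}$ are dominated by $e^{-\operatorname{dist}(z,\mathcal C)^2/2+r|z|}$, which is bounded and vanishes at infinity. Hence $(\xi_j)$ is bounded, and we may assume that $\xi_j\to\xi$.

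Whenever $z_j\to z$, we have $\limsup_je^{-V_j(z_j)}\le1_{\mathcal C}(z)$. By the reverse Fatou lemma, the upper limit of the left sides of (24) is at most the left side of (11). For each fixed $c$, the lower limit of the right sides is at least $\mathbb E[1_{\mathcal C}(c+Z)e^{\langle\lambda,c+Z\rangle}]$. This proves (11). $\square$
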